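# Existence of Solutions for Co-Variational Inequality Problem in Banach Spaces without Lipschitz Proximal Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the co-variational inequality governed by a duality mapping, a proper lower semicontinuous convex functional $\phi$ and an operator $I-T$. In a separable reflexive space with the Kadec–Klee property, it is solvable for every $\phi$ and every single-valued $T$ with sufficiently small Lipschitz constant if and only if the norm satisfies Kalton's property (L) up to a constant. Every separable reflexive space has an equivalent smooth and strictly convex norm of this kind. For its duality mapping, the problem is solvable whenever $T$ is $1/12$-Lipschitz in the original norm, or is $1/96$-Lipschitz with closed bounded convex values. For the usual norms and $1<p<\infty$, we find the exact threshold in $\ell_p$ and show that no positive threshold exists in $L_p[0,1]$, $p\ne2$.

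**Keywords:** co-variational inequality, proximal mapping, best approximation, measure of noncompactness, renorming

**MSC:** 47J20, 49J40, 46B03, 41A65, 47H08

## 1. Introduction

The theory of variational inequalities starts from Stampacchia's existence theorem in Hilbert spaces [1]. Co-variational inequalities, introduced by Alber and Yao [2], use the duality mapping to pose such problems for operators from a Banach space into itself.

In 2002, Ding and Xia [3] studied the $J$-proximal mapping associated with a strongly monotone mapping $J$. Recently, Rizvi, Rahaman and Ali [4] applied it to a co-variational inequality in which $J$ acts on the value of the operator. Their argument needs the Lipschitz continuity of the $J$-proximal mapping, and they leave its removal as an open problem. This restriction is serious. Their assumptions on $J$ hold only in spaces isomorphic to Hilbert spaces (Remark 1).

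For an indicator functional and the duality mapping, the problem is the best approximation problem of Ky Fan [5], who solved it on compact convex sets. Reich [6] treated mappings with relatively compact range. Lin [7] treated condensing mappings on balls and on closed bounded convex subsets of Hilbert spaces. Singh and Watson [8] treated nonexpansive mappings in Hilbert spaces. These results do not cover a noncompact contraction on a general closed convex subset of $\ell_p$ or $L_p$.

In this paper, we determine where existence survives the loss of Lipschitz continuity. We take $J$ to be a duality mapping, write the operator as $I-T$, and use a constant $L(E)\in[1,\infty]$ that measures the failure of Kalton's property (L) [9]. There are three main results.

1. If $E$ is separable and reflexive and has the Kadec–Klee property, the problem is solvable for every $k$-Lipschitz $T\colon E\to E$ with $2kL(E)<1$ (Theorem 2).
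2. In any Banach space, it has an unsolvable $k$-Lipschitz instance whenever $0<k\le1$ and $kL(E)$ exceeds an absolute constant (Theorem 3).
3. Every separable space can be renormed so that $L(E)$ is arbitrarily close to $1$ (Theorem 4). Every separable reflexive space carries one mapping $J$ for which all instances with $k\le 1/12$ are solvable (Theorem 5).

The existence proof follows the idea of Darbo's theorem [10]. The counterexample uses the infinite chain of triangles of Lin and Sternfeld [11]. The new norm is a supremum over successive intervals, a device familiar from the spaces of James and Tsirelson.

## 2. Preliminaries

Throughout, $E$ is a real Banach space of dimension at least two, $E^*$ is its dual, and
$$J(x)=\{f\in E^*:\langle f,x\rangle=\|x\|^2=\|f\|^2\}$$
is the normalized duality mapping. It is single-valued when $E$ is smooth. The family $CB(E)$ of nonempty closed bounded subsets carries the Hausdorff metric $\mathscr D$. We write $t^+=\max\{t,0\}$.

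The space $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Uniformly convex spaces have this property. For a bounded set $B$, let $\chi(B)$ be the infimum of the radii $\delta$ for which finitely many balls of radius $\delta$ cover $B$.

**Definition 1** A continuous mapping $S\colon E\to E$ is *$k$-admissible* if $\sup_x(\|Sx\|-k\|x\|)<\infty$ and $\chi(S(B))\le k\chi(B)$ for every bounded $B\subset E$.

Every $k$-Lipschitz mapping is $k$-admissible.

**Definition 2** The constant $L(E)$ is the least $L\ge1$ such that
$$\lim_n\|a_n\|>L\lim_n\|c_n\|\quad\Longrightarrow\quad\lim_n\|r+a_n\|\ge\lim_n\|r+c_n\| \tag{1}$$
for all $r\in E$ and all weakly null sequences $\{a_n\},\{c_n\}$ for which the four limits exist. If there is no such $L$, then $L(E)=\infty$.

The case $L(E)=1$ is property (L) of [9].

**Definition 3** We put
$$\Lambda(E)=\sup\{\|c-f(c)u\|:\ \|c\|\le1,\ \|u\|=\|f\|=f(u)=1\}\in[1,2].$$

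This is the classical radial constant, see [12].

**Definition 4** For a proper lower semicontinuous convex functional $\phi\colon E\to\mathbb R\cup\{+\infty\}$, let
$$P_\phi(z)=\operatorname*{argmin}_{y\in E}\Big\{\tfrac12\|z-y\|^2+\phi(y)\Big\}.$$
When $\phi$ is the indicator of a closed convex set $K$, this is the metric projection $P_K$.

**Theorem 1** ([13, 14]) If every closed subspace of a reflexive space $E$ is a Lipschitz retract of $E$, then $E$ is isomorphic to a Hilbert space.

Indeed, every closed subspace is then complemented by [13], and [14] applies.

Let $\phi$ be as in Definition 4 and let $T\colon E\to CB(E)$. We consider the problem of finding $x\in\operatorname{dom}\phi$, $z\in T(x)$ and $j\in J(x-z)$ such that
$$\langle j,y-x\rangle\ge\phi(x)-\phi(y),\qquad\forall y\in E. \tag{2}$$

**Special Cases:**

(I) The problem of [4] asks for $w\in F(x)$ with $\langle Jw,y-g(x)\rangle\ge\phi(g(x),x)-\phi(y,x)$ for all $y$, where $F$ is a composite set-valued operator. If $J$ is the duality mapping, $g$ is bijective and $\phi$ does not depend on its second variable, this is (2) for the unknown $g(x)$, with $T=I-F\circ g^{-1}$.

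(II) If $T$ is single-valued and $\phi$ is the indicator of $K$, then, by Lemma 1 below, (2) is Ky Fan's problem:
$$\text{find }x\in K\text{ such that }\|x-Tx\|=\operatorname{dist}(Tx,K). \tag{3}$$

**Remark 1** Suppose, as in [4], that $E$ is reflexive and $J_0\colon E\to E^*$ is Lipschitz and strongly monotone. If $\phi$ is the indicator of a closed subspace $Y$, then $(J_0+\partial\phi)^{-1}\circ J_0$ is a Lipschitz retraction onto $Y$. By Theorem 1, $E$ is isomorphic to a Hilbert space.

## 3. Approximation algorithm and existence results

We first express (2) as a fixed point problem.

**Lemma 1** A point $x$ solves (2) if and only if $x\in P_\phi(z)$ for some $z\in T(x)$.

**Proof.** The function $\frac12\|\cdot-z\|^2$ is continuous and convex, with subdifferential $J(x-z)$ at $x$. By the sum rule, $x\in P_\phi(z)$ if and only if $0\in J(x-z)+\partial\phi(x)$. □

The next two lemmas take the place of a Lipschitz estimate for $P_\phi$.

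**Lemma 2** If $\|f\|=1$ and $f(a-c)=\|a-c\|$, then $\|a\|\le\Lambda(E)\|c\|+f(a)^+$.

**Proof.** We may assume $a\ne c$. Put $u=(a-c)/\|a-c\|$ and
$$b=a-f(a)u=c-f(c)u.$$
Then $\|b\|\le\Lambda(E)\|c\|$, which settles the case $f(a)\ge0$. Otherwise $f(c)<f(a)<0$, so $a$ lies on the segment joining $b$ and $c$. □

**Lemma 3** Let $E$ have the Kadec–Klee property and let $L(E)<\infty$. If $\{b_n\},\{d_n\}$ are weakly null and the following limits exist, then
$$\lim\|r+b_n\|\le\lim\|r+d_n\|\quad\Longrightarrow\quad\lim\|b_n\|\le L(E)\lim\|d_n\|.$$

**Proof.** Suppose the conclusion fails, and choose $t\in(0,1)$ with $t\lim\|b_n\|>L(E)\lim\|d_n\|$. Weak lower semicontinuity and the Kadec–Klee property give $\|r\|<\lim\|r+b_n\|$. Along a subsequence, (1) yields
$$\lim\|r+d_n\|\le\lim\|r+tb_n\|\le t\lim\|r+b_n\|+(1-t)\|r\|<\lim\|r+b_n\|,$$
a contradiction. □

Convex-valued mappings can be reduced to single-valued ones.

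**Lemma 4** Let $E$ be separable. Suppose that $T\colon E\to CB(E)$ has convex values and $\mathscr D(T(x),T(y))\le k\|x-y\|$ for all $x,y$. Then $T$ has an $8k$-admissible selection.

**Proof.** Put $d(x,z)=\operatorname{dist}(z,T(x))$. On the open set where $d>0$, the closure of
$$\{w\in T(x):\|w-z\|<1.1\,d(x,z)\}$$
defines a lower semicontinuous mapping with nonempty closed convex values. By Michael's theorem [15], it has a continuous selection $m$. Setting $m(x,z)=z$ where $d=0$, we obtain a continuous mapping on $E\times E$ with
$$m(x,z)\in T(x),\qquad\|m(x,z)-z\|\le1.1\,d(x,z).$$

Let $v_0=0,v_1,\dots$ be dense in $E$. For $i\in\mathbb Z$, put $\delta_i=2^{-i}$. Let $h$ be continuous and nonincreasing, equal to $1$ on $[0,\delta_i]$ and to $0$ on $[1.1\delta_i,\infty)$. Define
$$H_{-1}=0,\qquad H_n(x)=h\Big(\min_{l\le n}\|x-v_l\|\Big),\qquad\rho_i(x)=\sum_{n\ge0}\big(H_n(x)-H_{n-1}(x)\big)v_n.$$
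This is a locally finite convex combination of points within $1.1\delta_i$ of $x$. Thus $\rho_i$ is continuous and $\|\rho_i(x)-x\|\le1.1\delta_i$. Also, $\rho_i(x)=0$ if $\|x\|\le\delta_i$. If $\chi(B)<\delta_i$, then some $H_n$ equals $1$ on $B$, so $\rho_i(B)$ is relatively compact.

Fix $z_0\in T(0)$. Put $s_i(x)=z_0$ when $\delta_i\ge\|x\|$, and continue by
$$s_i(x)=m(\rho_i(x),s_{i-1}(x)).$$
Since $m(0,z_0)=z_0$, this recursion holds for every $i$. On each ball, $s_i$ is therefore a finite composition of continuous mappings. By induction, $s_i(B)$ is relatively compact whenever $B$ is bounded and $\chi(B)<\delta_i$.

Because $s_{i-1}(x)\in T(\rho_{i-1}(x))$,
$$\|s_i(x)-s_{i-1}(x)\|\le1.1k\|\rho_i(x)-\rho_{i-1}(x)\|\le4k\delta_i.$$
Hence $s_i$ converges uniformly, as $i\to\infty$, to a continuous selection $S$ of $T$, and $\|Sx-s_i(x)\|\le4k\delta_i$. It follows that $\chi(S(B))\le4k\delta_i$ whenever $\delta_i>\chi(B)$, and that $\|Sx-z_0\|\le4k\delta_i$ whenever $\delta_i\ge\|x\|$. So $S$ is $8k$-admissible. □

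We approximate (2) by finite-dimensional problems.

**Algorithm 1** Let $E$ be separable and let $S$ be $k$-admissible.

1. Choose $y_1,y_2,\dots\in\operatorname{dom}\phi$ so that the pairs $(y_i,\phi(y_i))$ are dense in the graph of $\phi$.
2. Put $E_n=\operatorname{span}\{y_1,\dots,y_n\}$. Let $\phi_n=\phi$ on $E_n$ and $\phi_n=+\infty$ elsewhere.
3. For each $n$, choose $x_n\in E_n$ with $x_n\in P_{\phi_n}(Sx_n)$.

**Theorem 2** Let $E$ be a separable reflexive space with the Kadec–Klee property. Let $\phi$ be proper, lower semicontinuous and convex, and let $S$ be $k$-admissible. Assume that either

(i) $L(E)<\infty$ and $2kL(E)<1$, or

(ii) $L(E)=1$ and $k\Lambda(E)<1$.

Then Algorithm 1 is well defined, $\{x_n\}$ is relatively norm compact, and each of its cluster points solves (2) with $T=S$. The solution set is nonempty and compact.

**Proof.** Write $L=L(E)$ and $\Lambda=\Lambda(E)$. In both cases $k\Lambda<1$. Fix $\varepsilon>0$ with $k\Lambda<1-\varepsilon$.

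*Boundedness.* Since $\phi$ has a continuous affine minorant, there is $C>0$ such that
$$\phi(y_1)-\phi(y)\le C(1+\|y-y_1\|),\qquad\forall y\in E.$$
Let $x'\in P_{\phi_n}(z)$, and put $a=x'-y_1$ and $c=z-y_1$. By Lemma 1, some $j\in J(a-c)$ satisfies $\langle j,a\rangle\le C(1+\|a\|)$.

If $\|a-c\|\ge C/\varepsilon$, Lemma 2 gives $\|a\|\le\Lambda\|c\|+\varepsilon(1+\|a\|)$. Otherwise $\|a\|\le\|c\|+C/\varepsilon$. Taking $z=Sx$, we find $k'<1$ and $C'$, independent of $n$, such that
$$x'\in P_{\phi_n}(Sx)\quad\Longrightarrow\quad\|x'-y_1\|\le k'\|x-y_1\|+C'. \tag{4}$$

The mapping $P_{\phi_n}\circ S$ has closed graph and nonempty convex values. By (4), it preserves the ball of $E_n$ with centre $y_1$ and radius $C'/(1-k')$, and this ball contains all its fixed points. Kakutani's theorem provides $x_n$, and $\{x_n\}$ is bounded.

*Compactness.* Start with any subsequence. Passing to a further subsequence, assume that $x_n\rightharpoonup x$ and $Sx_n\rightharpoonup z$. Put
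$$a_n=x_n-x,\qquad c_n=Sx_n-z,\qquad r=z-x.$$
By separability, we may assume that $\lim\|v+sa_n+tc_n\|$ exists for all $v\in E$ and $s,t\in\mathbb R$. Let $\alpha=\lim\|a_n\|$ and $\gamma=\lim\|c_n\|$.

For $0\le t<1$ and $i\le n$, compare the minimizer $x_n$ with $tx_n+(1-t)y_i$. Convexity of $\phi$ gives
$$\tfrac12\|Sx_n-x_n\|^2+(1-t)\phi(x_n)\le\tfrac12\|Sx_n-tx_n-(1-t)y_i\|^2+(1-t)\phi(y_i).$$
Let $n\to\infty$, and use weak lower semicontinuity and the density of $(y_i,\phi(y_i))$. For every $y\in\operatorname{dom}\phi$, we get
$$\tfrac12\lim\|r+c_n-a_n\|^2+(1-t)\phi(x)\le\tfrac12\lim\|r+(1-t)(x-y)+c_n-ta_n\|^2+(1-t)\phi(y). \tag{5}$$
In particular, $x\in\operatorname{dom}\phi$. Taking $y=x$ and applying Lemma 3, we obtain
$$\lim\|c_n-a_n\|\le L\lim\|c_n-ta_n\|,\qquad0\le t<1. \tag{6}$$

Next, $\chi(\{Sx_n\})\le k\alpha$. So for each $\eta>0$ there is $e\in E$ with $\lim\|e+c_n\|\le k\alpha+\eta$. If $\gamma>0$ and $L'>L$, then (1) gives $\lim\|e-c_n/L'\|\le k\alpha+\eta$ as well. The triangle inequality yields $(1+1/L')\gamma\le2(k\alpha+\eta)$. Therefore
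$$(1+L)\gamma\le2Lk\alpha, \tag{7}$$
and this also holds when $\gamma=0$.

In case (i), inequality (6) with $t=0$ gives $\alpha\le(1+L)\gamma\le2Lk\alpha$. Hence $\alpha=0$.

In case (ii), fix $t\in(0,1)$ and choose norm-one functionals $f_n$ with $f_n(ta_n-c_n)=\|ta_n-c_n\|$. Then
$$(1-t)f_n(a_n)\le\|a_n-c_n\|-\|ta_n-c_n\|,$$
so $\limsup f_n(a_n)\le0$ by (6). Lemma 2, applied to $ta_n$ and $c_n$, gives $t\alpha\le\Lambda\gamma$. Letting $t\to1$ and using (7), we get $\alpha\le\Lambda k\alpha$. Again $\alpha=0$.

Thus $x_n\to x$, $z=Sx$ and $c_n\to0$. Now (5) with $t=0$ says that $x\in P_\phi(Sx)$.

Finally, (4) also holds with $\phi$ in place of $\phi_n$, and the compactness argument applies to any sequence of solutions. Hence the solution set is compact. □

For the converse we need a mapping without approximate fixed points. The following lemma is a version of the construction in [11]. Coordinates are indexed by $n\ge0$.

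**Lemma 5** There is a Lipschitz mapping $\sigma\colon\ell_\infty\to\ell_1$ such that, for every $\lambda\in\ell_\infty$, the vector $\sigma(\lambda)$ is a probability vector with at most three nonzero coordinates and $\|\sigma(\lambda)-\lambda\|_\infty\ge1/320$.

**Proof.** Let $\omega\colon[1,\infty)\to\ell_1$ be the piecewise affine path with $\omega(n)=e_n$, and put
$$\Delta=\{t\omega(\xi):0\le t\le1,\ \xi\ge1\}.$$
The path is $2$-Lipschitz, and $\|\omega(\xi)-\omega(\xi')\|_1\ge\min\{1,|\xi-\xi'|\}$. Consequently, for $d=t\omega(\xi)$ and $d'=t'\omega(\xi')$,
$$|t-t'|\le\|d-d'\|_1,\qquad t\min\{1,|\xi-\xi'|\}\le2\|d-d'\|_1. \tag{8}$$

Put
$$h_i(t)=\min\{1,(10t-i)^+\},\qquad b(\xi)=\min\{1,(\xi-2)^+\},\qquad\xi^-=\max\{1,\xi-1\}.$$
Define $G\colon\Delta\to\Delta$ by $G(t\omega(\xi))=R\,\omega(\Xi)$, where
$$R=1-b(\xi)\big(h_1(t)-h_3(t)\big),\qquad\Xi=1+h_2(t)(\xi^--1)+h_4(t)(\xi+1-\xi^-).$$
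For $t\le1/10$ we have $G=e_1$, so $G$ is well defined at the origin.

Note that $R=0$ when $2/10\le t\le3/10$ and $\xi\ge3$. Hence, almost everywhere,
$$|\partial_tR|\le10,\qquad|\partial_\xi R|\le1,\qquad R|\partial_t\Xi|\le20,\qquad|\partial_\xi\Xi|\le1.$$
Since $\Delta$ has diameter $2$, this gives
$$\|G(d)-G(d')\|_1\le50|t-t'|+3\min\{1,|\xi-\xi'|\}.$$
The left side vanishes unless $\max\{t,t'\}>1/10$. So $G$ is Lipschitz by (8).

If $R=1$ and $t\le1/2$, then $\|G(d)-d\|_1\ge1/2$. If $t>1/2$, then $\Xi=\xi+1$. If $R<1$, then $\xi>2$ and $1/10<t<4/10$, so $\Xi\le\xi-1$. By (8), in every case
$$\|G(d)-d\|_1\ge1/20.$$

For $\lambda\in\ell_\infty$ and $n\ge1$, set
$$p_n=\Big(\lambda_n-\sup_{l\ge1,\ |l-n|\ge2}\lambda_l^+\Big)^+,\qquad\pi(\lambda)=\frac{p}{\max\{1,\|p\|_1\}},$$
with $p_0=0$. The vector $p$ is supported on at most two consecutive indices, and each $p_n$ is $2$-Lipschitz. Hence $\pi\colon\ell_\infty\to\Delta$ is $16$-Lipschitz. Moreover, $\pi(d+se_0)=d$ for $d\in\Delta$ and $s\in\mathbb R$.

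Finally, let
$$\sigma(\lambda)=G(\pi\lambda)+\big(1-\|G(\pi\lambda)\|_1\big)e_0.$$
Then $\pi(\sigma(\lambda))=G(\pi\lambda)$, and so $1/20\le16\|\sigma(\lambda)-\lambda\|_\infty$. □

**Theorem 3** There is an absolute constant $C_0$ with the following property. Let $E$ be any Banach space, let $0<k\le1$, and suppose that $kL(E)>C_0$. Then there are a nonempty weakly compact convex set $K$ and a $k$-Lipschitz mapping $T\colon E\to E$ such that
$$\inf_{x\in E}\operatorname{dist}\big(x,P_K(Tx)\big)>0.$$
In particular, (3) has no solution.

**Proof.** Let $C_1\ge1$ be a Lipschitz constant of $\sigma$. Put
$$M=7680,\qquad C_0=8MC_1,\qquad\delta=k/C_0.$$
Since $L(E)>1/\delta$, implication (1) fails for $L=1/\delta$. After scaling and discarding finitely many terms, we have $r\in E$ and weakly null sequences with
$$\|a_n\|>\tfrac34,\qquad\|c_n\|<\delta,\qquad\sup_n\|r+a_n\|<\ell:=\lim\|r+c_n\|.$$
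In particular, $\|r\|<\ell$.

Choose norm-one functionals $f_n$ with $f_n(r+c_n)=\|r+c_n\|$. Along a subsequence, they converge weak* to a functional $f$ on the separable space generated by these vectors. Then
$$\eta:=\lim f_n(c_n)=\ell-f(r)>0.$$

Put $\tau=\eta/(2M+2)$. By taking one subsequence of the pairs $(f_n,c_n)$ and a different subsequence of $\{a_n\}$, we can arrange that, for all $m,n\ge0$,
$$f_n(r)\ge\ell-\eta-\tau,\qquad|f_n(c_m)-\eta\mathbf 1_{\{m=n\}}|\le\tau,\qquad|f_n(a_m)|\le\tau. \tag{9}$$
To see this, first discard finitely many terms so that $|f(a_m)|,|f(c_m)|<\tau$ for all $m$. Then select a pair $(f_n,c_n)$ and a vector $a_n$ alternately, each far enough along its sequence. A new functional is small on the earlier vectors by weak* convergence. The functionals already chosen are small on a new vector because the sequences are weakly null.

The vectors $w_n=Mc_n-a_n$ are weakly null and have norm at least $1/2$. By the Bessaga–Pełczyński selection principle [16], we may assume that they form a basic sequence with constant at most $2$. Their coordinate functionals extend to $E$ with norm at most $8$. They define a linear mapping $W\colon E\to\ell_\infty$ with $\|W\|\le8$ and $Ww_n=e_n$.

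Set
$$K=\Big\{\sum_n\lambda_nw_n:\lambda_n\ge0,\ \sum_n\lambda_n\le1\Big\},\qquad Tx=r+M\sum_n\sigma_n(Wx)\,c_n.$$
The set $K$ is weakly compact because $\{w_n\}$ is weakly null. The Lipschitz constant of $T$ is at most $8M\delta C_1=k$.

Fix $x\in E$, put $s=\sigma(Wx)$, and let $y=\sum\lambda_nw_n\in P_K(Tx)$. Since $s$ is a probability vector,
$$\|Tx-y\|\le\Big\|Tx-\sum s_nw_n\Big\|=\Big\|\sum s_n(r+a_n)\Big\|<\ell.$$
On the other hand, (9) gives, for every $n$,
$$\begin{aligned}\|Tx-y\|&\ge f_n(r)+M\sum_m(s_m-\lambda_m)f_n(c_m)+\sum_m\lambda_mf_n(a_m)\\&\ge\ell-2\eta+M\eta(s_n-\lambda_n).\end{aligned}$$
Thus $s_n-\lambda_n\le2/M$ for all $n$. As $s$ has at most three nonzero coordinates and $\sum\lambda_n\le\sum s_n$,
$$\|s-\lambda\|_1\le2\sum_n(s_n-\lambda_n)^+\le\frac{12}M=\frac1{640}.$$
Lemma 5 now yields
$$8\|x-y\|\ge\|Wx-\lambda\|_\infty\ge\frac1{320}-\frac1{640}.$$
This completes the proof. □

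Theorems 2 and 3 together give the following characterization.

**Corollary 1** For a separable reflexive space $E$ with the Kadec–Klee property, the following are equivalent.

(i) $L(E)<\infty$.

(ii) For some $k>0$, problem (2) is solvable for every proper lower semicontinuous convex $\phi$ and every $k$-Lipschitz $T\colon E\to E$.

(iii) For some $k>0$, problem (3) is solvable for every nonempty closed bounded convex $K$ and every $k$-Lipschitz $T\colon E\to E$.

When they hold, the supremum of the constants $k$ in (ii) lies between $1/(2L(E))$ and $C_0/L(E)$.

For the last assertion, note that every such $k$ is less than $1$, since a nonzero translation has no fixed point.

We next show that condition (i) can always be achieved by renorming.

**Theorem 4** Let $E$ be a separable Banach space, $0<\theta<1$ and $\varepsilon>0$. Then $E$ has a smooth and strictly convex norm $|\!|\!|\cdot|\!|\!|$ with the Kadec–Klee property such that
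$$\|x\|\le|\!|\!|x|\!|\!|\le(1+\varepsilon)\frac{1+\theta}{1-\theta}\|x\|,\qquad L(E,|\!|\!|\cdot|\!|\!|)\le\frac{1+\varepsilon}\theta.$$

**Proof.** By the Banach–Mazur theorem, $E$ is isometric to a subspace of $C[0,1]$, which has a monotone basis [16]. Let $Q_0=0,Q_1,\dots$ be the partial sum projections, so that $\|Q_n\|\le1$. For $x\in C[0,1]$ and $m\ge0$, define
$$A_m(x)=\sup_{0=n_0\le n_1\le\dots\le n_{m+1}}\ \sum_{i=0}^m\theta^i\|(Q_{n_{i+1}}-Q_{n_i})x\|.$$
We call the integers $n_i$ *cuts*. For $t\ge0$, put
$$N(x)=\sup_mA_m(x),\qquad\Phi(x,t)=\sup_m\big(A_m(x)+\theta^mt\big).$$
Then $N$ is a norm, and $\|x\|\le N(x)\le\frac{1+\theta}{1-\theta}\|x\|$. The function $\Phi$ is nondecreasing in $t$ and Lipschitz in both variables.

*The basic estimate.* We claim that if $Q_dx=x$ and $Q_dw=0$, then
$$\Phi(x,\theta N(w))\le N(x+w)\le\Phi(x,N(w)). \tag{10}$$

For the upper bound, take any finite system of cuts, and let $m$ be the last index with $n_m\le d$. The vector $x$ contributes only to terms with $i\le m$. The vector $w$ contributes only to terms with $i\ge m$, and $Q_{n_m}w=0$. By the triangle inequality, the sum for $x+w$ is at most $A_m(x)+\theta^mN(w)$.

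For the lower bound, take cuts $n_1,\dots,n_{m+1}$ for $x$. Replace each by $\min\{n_i,d\}$ and then raise the last one to $d$. By monotonicity of the basis, the sum for $x$ does not decrease. Now take any cuts $n_1',n_2',\dots$ for $w$ and append the cuts $\max\{n_i',d\}$. This gives $N(x+w)\ge A_m(x)+\theta^{m+1}N(w)$, and (10) follows.

Let $x$ now be arbitrary, and let $w_n\rightharpoonup0$ with $N(w_n)\to t$. For fixed $d$ we have $Q_dw_n\to0$. Apply (10) to $Q_dx$ and $w_n-Q_dw_n$, let $n\to\infty$, and then let $d\to\infty$. We obtain
$$\Phi(x,\theta t)\le\liminf N(x+w_n)\le\limsup N(x+w_n)\le\Phi(x,t). \tag{11}$$
Since $\Phi$ is nondecreasing in $t$, this proves $L(E,N)\le1/\theta$.

*The Kadec–Klee property.* Deleting repeated cuts can only increase a sum. So in computing $N(x)$ we may assume $n_i\ge i$, and hence
$$N(x)-A_m(x)\le\frac{2\theta^{m+1}}{1-\theta}\sup_{n>m}\|x-Q_nx\|=o(\theta^m).$$
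Therefore $\Phi(x,t)>N(x)$ for every $t>0$. By (11), $N$ has the Kadec–Klee property.

*Smoothness and strict convexity.* By separability, there are compact linear operators $U\colon\ell_2\to(E,N)$ with dense range and $V\colon(E,N)\to\ell_2$ injective, both of norm at most $\sqrt\varepsilon$. Define
$$N_1(x)^2=\min_{h\in\ell_2}\big(N(x-Uh)^2+\|h\|_2^2\big),\qquad|\!|\!|x|\!|\!|^2=(1+\varepsilon)\big(N_1(x)^2+\|Vx\|_2^2\big).$$
Then $N\le|\!|\!|\cdot|\!|\!|\le(1+\varepsilon)N$. The dual norm of $N_1$ is $(N^*(f)^2+\|U^*f\|_2^2)^{1/2}$, which is strictly convex because $U^*$ is injective. Hence $N_1$ and $|\!|\!|\cdot|\!|\!|$ are smooth. Injectivity of $V$ makes $|\!|\!|\cdot|\!|\!|$ strictly convex.

Given a weakly null sequence $\{w_n\}$, pass to a subsequence for which $\psi_w(v)=\lim N(v+w_n)$ exists for all $v\in E$. The convergence is uniform on compact sets. Since $U$ and $V$ are compact,
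$$\lim|\!|\!|r+w_n|\!|\!|^2=(1+\varepsilon)\Big(\min_h\big(\psi_w(r-Uh)^2+\|h\|_2^2\big)+\|Vr\|_2^2\Big), \tag{12}$$
and the minimum is attained.

If $\lim N(w_n)>0$, then $\psi_w>N$ everywhere, so (12) is strictly larger than $|\!|\!|r|\!|\!|^2$. This proves the Kadec–Klee property of the new norm.

Finally, let $\{a_n\},\{c_n\}$ be weakly null with $\lim|\!|\!|a_n|\!|\!|>\frac{1+\varepsilon}\theta\lim|\!|\!|c_n|\!|\!|$. Along a subsequence, $\lim N(a_n)>\theta^{-1}\lim N(c_n)$. Hence $\psi_a\ge\psi_c$ everywhere, and (12) gives (1) for the new norm. □

We can now prove the main existence theorem.

**Theorem 5** Let $(E,\|\cdot\|)$ be a separable reflexive Banach space. There is an equivalent smooth and strictly convex norm whose duality mapping $J$ has the following property. For every proper lower semicontinuous convex $\phi$, problem (2) has a solution in each of these cases:

(i) $T\colon E\to E$ is $1/12$-Lipschitz;

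(ii) $T\colon E\to CB(E)$ has convex values and is $\mathscr D$-Lipschitz with constant $1/96$.

Both Lipschitz constants refer to the original norm.

**Proof.** In both cases $T$ has a selection $S$ that is $1/12$-admissible for the original norm; in case (ii) this is Lemma 4. Apply Theorem 4 with $\theta=2/5$ and $\varepsilon=1/100$. In the new norm, $S$ is $k$-admissible with $k=\frac1{12}\cdot\frac73\cdot1.01$, and $L\le\frac52\cdot1.01$. Thus
$$2kL\le\tfrac{35}{36}(1.01)^2<1,$$
and Theorem 2 applies. □

**Remark 2** Uniqueness cannot be added to Theorem 5. Let $E$ be reflexive, strictly convex and not isomorphic to a Hilbert space, and let $k>0$. By Theorem 1, the metric projection onto some closed subspace $Y$ is not Lipschitz. Choose $z_1,z_2$ with distinct projections $x_1,x_2$ and $\|z_1-z_2\|\le k\|x_1-x_2\|$. Choose $h\in E^*$ with $h(x_2-x_1)=1$ and $\|h\|=1/\|x_2-x_1\|$. Then
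$$Tx=z_1+h(x-x_1)(z_2-z_1)$$
is $k$-Lipschitz, and both $x_1$ and $x_2$ solve (3) on $Y$.

The following examples concern the usual norms and the role of separability.

**Example 1** Let $E=\ell_p$ with $1<p<\infty$, and let $1/p+1/q=1$. For weakly null $\{a_n\}$,
$$\|r+a_n\|^p-\|a_n\|^p\to\|r\|^p,$$
so $L(\ell_p)=1$. Put
$$\Lambda_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}.$$
By [12], the operator that subtracts the mean has norm at most $\Lambda_p$ on $L_p$ of any probability space. On the support of $u$, the operator $c\mapsto c-f(c)u$ of Definition 3 is of this form for the weights $|u_i|^p$, and elsewhere it is the identity. Hence $\Lambda(\ell_p)\le\Lambda_p$. Equality is attained for $u=(t^{1/p},(1-t)^{1/p},0,\dots)$ with a maximizing $t$.

By Theorem 2(ii), problem (2) is solvable for every $\phi$ and every $k$-Lipschitz $T\colon\ell_p\to\ell_p$ when $k<1/\Lambda_p$.

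This threshold is exact. Choose extremal $c,u,f$, so that $\|c\|=1$ and $a=c-f(c)u$ has norm $\Lambda_p$. Let $K=\mathbb Ra$. Since $f(a)=0$, we have $\|c-ta\|\ge|f(c)|=\|c-a\|$ for all $t$, so $P_K(c)=a$. Take $h$ with $h(a)=1$ and $\|h\|=1/\Lambda_p$, and set $Tx=(h(x)+1)c$. Then $T$ is $1/\Lambda_p$-Lipschitz and $P_K(T(ta))=(t+1)a$. So (3) has no solution.

**Example 2** Let $E=L_p[0,1]$ with $1<p<\infty$ and $p\ne2$. Let $r_n$ be the Rademacher functions and $s_n=n^{1/p}\mathbf 1_{[0,1/n]}$. Both sequences are normalized and weakly null. As $t\downarrow0$,
$$\lim_n\|1+tr_n\|^p=1+\tfrac{p(p-1)}2t^2+o(t^2),\qquad\lim_n\|1+ts_n\|^p=1+t^p.$$
The two increments have different orders, so $L(E)=\infty$. By Theorem 3, the usual duality mapping admits unsolvable problems with arbitrarily small Lipschitz constant. The duality mapping of Theorem 5 admits none with constant at most $1/12$.

**Example 3** Separability cannot be omitted from Theorem 5. Let $\Gamma$ be the cardinal $\beth_\omega$. Give $E=\ell_2(\Gamma)\oplus\ell_3(\Gamma)$ any equivalent norm, and denote the two unit vector bases by $u_\gamma$ and $v_\gamma$.

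Fix $n$, and colour each set $\gamma_1<\dots<\gamma_n$ by the function
$$(s,t)\in\mathbb Q^{2n}\longmapsto\Big\|\sum_i(s_iu_{\gamma_i}+t_iv_{\gamma_i})\Big\|.$$
There are at most continuum many colours. By the Erdős–Rado theorem [17], there is an uncountable homogeneous set. It contains infinite sets $G_1<\dots<G_n$. Choose $\gamma_i\in G_i$.

Suppose that $L(E)<\infty$, and take a rational $C>L(E)\sup\|u_\gamma\|/\inf\|v_\gamma\|$. Letting one index $\gamma_i$ run through distinct elements of $G_i$ gives weakly null sequences, while the norms of the sums remain unchanged. By (1), replacing $u_{\gamma_i}$ by $Cv_{\gamma_i}$ does not decrease the norm. After $n$ replacements,
$$\Big\|\sum_iu_{\gamma_i}\Big\|\le C\Big\|\sum_iv_{\gamma_i}\Big\|.$$
The two sides have orders $n^{1/2}$ and $n^{1/3}$, which is impossible for large $n$. Hence $L(E)=\infty$ for every equivalent norm, and Theorem 3 applies for every $k\in(0,1]$.

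## 4. Conclusion and future recommendations

For problem (2) with small single-valued or convex-valued Lipschitz $T$, the Lipschitz continuity of the proximal mapping is not needed for existence. In separable reflexive Kadec–Klee spaces, the exact requirement is $L(E)<\infty$. A suitable duality mapping meets this requirement in every separable reflexive space, whereas the assumptions used in [4] confine the space to an isomorph of a Hilbert space.

Solutions need not be unique, and Theorem 2 gives strong convergence of Algorithm 1 only along subsequences. We have not treated nonconvex values of $T$, or functionals $\phi(\cdot,x)$ that depend on the unknown. It would also be useful to find the best constants in Theorem 5, and to decide whether its norm can be taken uniformly convex and uniformly smooth when $E$ is superreflexive.
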